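\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rem}{\mathrm{rem}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\gap}{\mathrm{gap}}

\title{\bf Stabilizing Schelling Games on Bounded-Degree Planar Graphs\\ by Removing Few Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Schelling game, agents of $k$ types occupy nodes of a graph. Stubborn agents never move, and strategic agents jump to empty nodes to increase the fraction of their neighbors who share their type. Such a game may have no pure Nash equilibrium, even on a small tree. We ask how many strategic agents must be removed before the remaining game has one. For planar graphs of maximum degree $\Delta$, we prove that $O(k^4\Delta^6)$ removals always suffice, whatever the number of agents, the number of nodes, and the locations of the stubborn agents. A bound polynomial in $k$ and $\Delta$ holds for every subgraph-closed class with strongly sublinear separators. Conversely, $\Omega(k\Delta)$ removals may be necessary on trees, and without a degree bound all but one of the strategic agents may have to leave. The upper bound is existential. Its main ingredient is a smoothing theorem: on these graphs, a small perturbation of a parametrized pairwise potential forces all of its maximizers at each parameter value to lie within a bounded Hamming distance of each other.
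\end{abstract}

\section{Introduction}\label{sec:intro}

Households move into and out of a large city every day, so its population is only ever known approximately. Suppose that a model of residential choice predicts that the residents of such a city can never settle. It matters a great deal whether this prediction survives the departure of a few households, or whether it depends on the exact head count.

We study this question for the strategic version of the segregation model of \citet{S69,S71}. Following \citet{CLM18}, \citet{EGISV19} introduced \emph{Schelling games on graphs}. The agents belong to $k$ types and live on distinct nodes of a graph, called the \emph{topology}. Some are \emph{stubborn} and have fixed locations. The others are \emph{strategic}, and move to an empty node whenever this raises the share of their own type among their neighbors. Elkind et al.\ showed that equilibria always exist on stars and on graphs of maximum degree two. They also found a tree of maximum degree four with no equilibrium, and proved that deciding existence is NP-complete. \citet{KBFN24} extended the hardness result to games without stubborn agents.

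These results do not say how far a game can be from having an equilibrium. We measure this distance by the \emph{removal number}: the least number of strategic agents who must leave so that the rest can be placed in an exact equilibrium. The topology and the stubborn agents remain unchanged. The difficulty is that the game is not local. Each departure creates a vacancy, and a single attractive vacancy can tempt agents from the whole city. To the best of our knowledge, the removal number has not been studied before.

\subsection{Our contribution}

Our main result is that, on planar topologies, the removal number is bounded in terms of the number of types $k$ and the maximum degree $\Delta$ alone. It is $O(k^4\Delta^6)$ on planar graphs and on graphs that exclude any fixed minor, and $O(k^2\Delta^3\log(k\Delta))$ on forests. We place no restriction on the sizes of the types, the number of vacancies, or the stubborn agents. Thus, for fixed $k$ and $\Delta$, every planar game is within a constant number of agents of a game with an equilibrium.

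The dependence on both parameters is necessary, and we begin by showing this in Section~\ref{sec:lower}. On trees, the removal number can be $\Omega(k\Delta)$. If degrees are unbounded, it can be linear in the number of agents, even with two types and no stubborn agents.

Section~\ref{sec:upper} proves the upper bound. We construct a family of potential functions, with one parameter per type, in which the number of agents is free to vary. Every maximizer is an equilibrium for whatever population it contains. We would like to tune the parameters until this population matches the given one, but the maximizer may change on a large part of the graph all at once. Section~\ref{sec:smooth} removes this obstacle. It shows that, on graphs with small separators, large jumps can be broken into bounded ones by a perturbation too small to affect any agent's incentives. This theorem applies to arbitrary pairwise potentials. Section~\ref{sec:ext} gives consequences for games in which nobody may be removed, for other utility functions, and for graph partitions.

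\subsection{Other related work}

Earlier positive results restrict the topology or the preferences. For example, \citet{E19} showed that improving jumps converge on $\Delta$-regular graphs if agents are satisfied with a share of at most $2/\Delta$, and may cycle otherwise. \citet{FLMS23} gave sufficient conditions for existence under single-peaked utilities. \citet{A26} found an entropy potential for games in which agents choose among disjoint resources instead of overlapping neighborhoods. \citet{KBFN24} considered a question opposite to ours, namely how many nodes or edges must be deleted to destroy a given equilibrium.

Restoring stability by changing an instance slightly is a familiar idea elsewhere. \citet{T90} deleted agents from roommates instances, and \citet{NV18} adjusted capacities in matching with couples. Our fixed-point step follows the pattern used for non-convex markets by \citet{St69}. There the error is small because the market is a sum of independent small parts, which is not true of a connected city.

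Our potential is a version of the one that \citet[Theorem~6.3]{EGISV19} used for linear utilities, with type-specific coefficients and a charge per agent. For two symmetric types it is essentially the energy of the open-city model of \citet{GNV10}. The smoothing theorem is inspired by the observation of \citet{IM75}, made rigorous by \citet{AW90}, that weak random fields remove first-order phase transitions in two dimensions because volume outweighs boundary. We choose the fields deterministically, as functions of the parameters, and obtain a worst-case bound on every jump.

\section{The Model}\label{sec:model}

A \emph{$k$-typed Schelling game} $I$ has $n$ agents, partitioned into types $T_1,\dots,T_k$, and a simple undirected graph $G=(V,E)$ with $|V|>n$. The agents are also partitioned into a set $R$ of strategic agents and a set $S$ of stubborn agents. The stubborn agents occupy prescribed distinct nodes. The remaining nodes are \emph{free}; we denote their set by $U$, so that $|U|>|R|$. An \emph{assignment} places the strategic agents on distinct free nodes.

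An agent with $f$ neighbors of her own type and $e$ neighbors of other types has utility $f/(f+e)$ if $f>0$, and utility $0$ otherwise. An assignment is an \emph{equilibrium} if no strategic agent can strictly increase her utility by jumping to an empty node. The \emph{removal number} $\rem(I)$ is the least number of strategic agents whose deletion yields a game with an equilibrium. Types may become empty, and a game without strategic agents trivially has an equilibrium.

It will be convenient to describe assignments without fixing the population. Given a set $A\subseteq[k]$ of types, a \emph{configuration} is a map $\sigma:U\to A\cup\{0\}$. Here $\sigma_v=i$ means that $v$ hosts a strategic agent of type $i$, and $\sigma_v=0$ means that $v$ is empty. Let $\pop_i(\sigma)=|\sigma^{-1}(i)|$ and $\pop(\sigma)=(\pop_i(\sigma))_{i\in A}$. Suppose that a free node $v$ is adjacent to $f$ agents of type $i$ and $e$ agents of other types, stubborn agents included. Its \emph{value} $\val_i(v,\sigma)$ is $f/(f+e)$ if $f>0$, and $0$ otherwise. We call $\sigma$ \emph{stable} if
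$$
\val_i(v,\sigma)\ge \val_i(z,\sigma)\qquad\text{whenever } i\in A,\ \sigma_v=i \text{ and } \sigma_z=0 .
$$
An agent of type $i$ who jumps to $z$ obtains at most $\val_i(z,\sigma)$, since her own departure can only lower the number of type-$i$ neighbors of $z$. Hence a stable configuration is an equilibrium for the population $\pop(\sigma)$.

Finally, a non-decreasing function $\kappa:[1,\infty)\to[1,\infty)$ is a \emph{cut bound} for a graph if every set $D$ of at most $m$ nodes can be ordered so that each prefix is joined to the rest of $D$ by at most $\kappa(m)$ edges. Edges that leave $D$ are not counted. For $\gamma\ge1$ and $0<\beta<1$, a graph is \emph{$(\gamma,\beta)$-separable} if each of its subgraphs, with $m$ nodes say, has a set of at most $\gamma m^\beta$ nodes whose deletion leaves components of size at most $2m/3$. Planar graphs are $(2\sqrt2,\frac12)$-separable \citep{LT79}, and graphs with no $K_h$ minor are $(h^{3/2},\frac12)$-separable \citep{AST90}.

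\section{Lower Bounds}\label{sec:lower}

We first determine which parameters a bound on the removal number has to involve.

\begin{theorem}\label{thm:lower}
On tree topologies, the removal number
\begin{itemize}
\item can equal $|R|-1$, for $k=2$ and every $|R|\ge2$;
\item can be at least $n/6-2$, for $k=2$, no stubborn agents, and every $n$ divisible by $6$;
\item can be at least $k\lfloor(\Delta-1)/2\rfloor$, for every $k\ge2$ and every maximum degree $\Delta\ge3$.
\end{itemize}
\end{theorem}

Each item has its own lemma. The first two adapt, respectively, the three-node gadget in Theorem~4.1 and the tree in Theorem~3.2 of \citet{EGISV19}.

\begin{lemma}
For every $r\ge2$, there is a $2$-typed game on a tree with $r$ strategic agents and removal number $r-1$.
\end{lemma}

\begin{proof}
All strategic agents are red. The free nodes are $y$, $z$, and $r-1$ leaves attached to $y$. Node $y$ is also adjacent to one stubborn red agent and $r+1$ stubborn blue agents. Node $z$ is adjacent to two further stubborn agents, one of each color. An edge between a stubborn neighbor of $y$ and a stubborn neighbor of $z$ makes the graph a tree. The utility at $z$ is $\frac12$, and the utility at $y$ always lies strictly between $0$ and $\frac12$.

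Suppose that at least two strategic agents remain. If $y$ is empty, then some agent is on a leaf, has utility $0$, and gains by jumping to $y$. If $y$ is occupied and $z$ is empty, then the agent at $y$ gains by jumping to $z$. If both are occupied, then some free leaf is empty, and the agent at $z$ obtains utility $1$ there. So there is no equilibrium. A single strategic agent is in equilibrium at $z$.
\end{proof}

\begin{lemma}
For every $\ell\ge1$, there is a $2$-typed game on a tree with $6\ell$ agents, none of them stubborn, and removal number at least $\ell-2$.
\end{lemma}

\begin{proof}
There are $3\ell$ red and $3\ell$ blue agents. The root has three children $h_1,h_2,h_3$, each of which has $2\ell$ leaves as children. Suppose that at least $2\ell+3$ agents of each color remain and are in equilibrium.

If some $h_j$ is empty, then no two of its leaves host agents of the same color, since either agent would jump to $h_j$. There are then at most $2(2\ell+1)+1+2=4\ell+5$ agents, which is too few. So all $h_j$ are occupied, and consequently some leaf is empty. Assume that its parent is $h_1$ and that $h_1$ is red. Then every red agent other than the one at $h_1$ must have utility $1$.

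The root and the subtree of $h_1$ have only $2\ell+2$ nodes, so another subtree, say that of $h_2$, contains a red agent. It follows that $h_2$ is red and has no blue neighbor. If $h_3$ were red as well, all blue agents would be on the $2\ell$ leaves of $h_1$. Hence $h_3$ is blue. The root can now be neither blue nor red, so it is empty. The subtree of $h_3$ cannot hold all blue agents, so one of them is on a leaf of $h_1$. She has utility $0$ and gains by jumping to the root, a contradiction. Thus some color must lose at least $3\ell-(2\ell+2)$ agents.
\end{proof}

\begin{lemma}\label{lem:kdelta}
For all $k\ge2$ and $\Delta\ge3$, there is a $k$-typed game on a tree of maximum degree $\Delta$ with removal number at least $k\lfloor(\Delta-1)/2\rfloor$.
\end{lemma}

\begin{proof}
Let $\ell=\Delta-1$, and give each type $\ell+\lfloor\ell/2\rfloor$ strategic agents. For each type $i$, create $|R|+1$ stars, each with a free center and $\ell-1$ free leaves. Attach two stubborn agents to the center of each of these stars, one of type $i$ and one of another type. Link all the stars into a chain using edges between stubborn nodes, at most one such edge at each node.

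Consider an equilibrium after some removals. Every type has a star of its own with no strategic agents, so every strategic agent has utility at least $\frac12$. In particular, an agent on a leaf has the same type as the agent at its center. Suppose that some type retains more than $\ell$ strategic agents. Then it occupies at least two centers. As it has fewer than $2\ell$ strategic agents, one of these centers has an empty leaf. The agent at another of its centers has utility less than $1$ and gains by jumping to that leaf. Hence every type loses at least $\lfloor\ell/2\rfloor$ agents.
\end{proof}

\section{Existence of Equilibria after Few Removals}\label{sec:upper}

We now state our main result.

\begin{theorem}\label{thm:main}
Let $I$ be a $k$-typed Schelling game whose topology has cut bound $\kappa$ and maximum degree at most $\Delta$, where $\Delta\ge2$. If $m_0\ge16k$ is an integer such that
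\begin{equation}\label{eq:m0}
\sum_{j\ge1}\frac{\kappa(2^jkm_0)}{2^jm_0}\le\frac{1}{72k\Delta(\Delta+1)},
\end{equation}
then $\rem(I)\le(k+1)m_0$. In particular, $\rem(I)$ is
\begin{itemize}
\item $O(k^2\Delta^3\log(k\Delta))$ on forests;
\item $O(k^4\Delta^6)$ on planar graphs, and on graphs that exclude a fixed minor;
\item $O\big((k^2\Delta^3)^{1/(1-\beta)}\big)$ on $(\gamma,\beta)$-separable graphs, for fixed $\gamma$ and $\beta$.
\end{itemize}
\end{theorem}

The proof has three steps. We define a family of potentials whose maximizers are stable, smooth this family, and then choose its parameters by a fixed-point argument.

Fix a non-empty set $A\subseteq[k]$, and let $\delta=\frac1{3\Delta}$. Define continuous functions $a,c:[0,1]\to\mathbb R$ as follows.
\begin{itemize}
\item On $[0,\frac12]$, we have $a=\Delta$, while $c$ increases linearly from $-2\Delta$ to $2\delta$.
\item On $[\frac12,1]$, we have $c=2\delta$, while $a$ decreases linearly from $\Delta$ to $0$.
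\end{itemize}
Given a configuration $\sigma$, consider the edges that have at least one free endpoint and two occupied endpoints. Let $\mathrm{same}_i(\sigma)$ count those joining two agents of type $i$, and let $\mathrm{mixed}(\sigma)$ count those joining agents of different types. For $x\in X=[0,1]^A$, set
$$
\Psi_x(\sigma)=\sum_{i\in A}\Big(a(x_i)\,\mathrm{same}_i(\sigma)-c(x_i)\,\pop_i(\sigma)\Big)-\mathrm{mixed}(\sigma).
$$
Informally, $x_i$ describes how demanding the agents of type $i$ are.

A \emph{field of size $\varepsilon$} assigns a number $h(x,v,q)\in[0,\varepsilon]$, depending continuously on $x$, to each node $v\in U$ and each label $q$ that $v$ can take. We write
$$
(\Psi+h)_x(\sigma)=\Psi_x(\sigma)+\sum_{v\in U}h(x,v,\sigma_v).
$$
Utilities are fractions with denominators at most $\Delta$, and this leaves enough slack to absorb any field of size $\delta$.

\begin{lemma}\label{lem:potential}
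Let $h$ be a field of size $\delta$, and let $\sigma$ maximize $(\Psi+h)_x$ over all configurations. Then $\sigma$ is stable. Moreover, for each $i\in A$, if $x_i=0$ then $\sigma$ has no empty node, and if $x_i=1$ then $\pop_i(\sigma)=0$.
\end{lemma}

\begin{proof}
Fix $i\in A$, and write $a=a(x_i)$ and $c=c(x_i)$. Suppose that $\sigma_v=i$, and that $v$ is adjacent to $f$ agents of type $i$ and $e$ agents of other types. Emptying $v$ does not increase the objective, so
\begin{equation}\label{eq:occ}
af-e\ge c-\delta .
\end{equation}
Similarly, suppose that $\sigma_z=0$, with corresponding counts $f'$ and $e'$. Placing a new agent of type $i$ at $z$ does not increase the objective, so
\begin{equation}\label{eq:vac}
af'-e'\le c+\delta .
\end{equation}
If $x_i=0$, then \eqref{eq:vac} is impossible, since its left side is at least $-\Delta$. If $x_i=1$, then \eqref{eq:occ} reads $-e\ge\delta$, which is also impossible.

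It remains to show that $\val_i(v,\sigma)\ge\val_i(z,\sigma)$ for such $v$ and $z$. We may assume that $f'\ge1$. If $x_i\le\frac12$, then $af'-e'\ge\Delta-(\Delta-1)=1>3\delta$, contrary to \eqref{eq:vac}. Hence $c=2\delta$. Now \eqref{eq:occ} gives $f\ge1$ and $e<af$, while \eqref{eq:vac} gives $e'\ge af'-3\delta$. Therefore
$$
ef'-e'f<aff'-(af'-3\delta)f=3\delta f\le1 .
$$
The left side is an integer, so $ef'\le e'f$. This is equivalent to $\frac{f}{f+e}\ge\frac{f'}{f'+e'}$.
\end{proof}

We state the second step in greater generality. Let $H$ be a finite graph with node set $U$, let $Q$ be a finite set of labels, and let $X$ be a unit cube of dimension at most $k$. We continue to call the elements of $Q^U$ configurations. For $W\ge1$, a \emph{$W$-pairwise family} on $H$ has the form
$$
\Phi_x(\sigma)=\sum_{v\in U}\varphi_v(x,\sigma_v)+\sum_{\{u,v\}\in E(H)}\varphi_{uv}(x,\sigma_u,\sigma_v)\qquad(x\in X,\ \sigma\in Q^U),
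$$
where all terms are continuous in $x$ and each edge term takes values in an interval of length $W$. Adding a field preserves this form. The \emph{spread} of $\Phi$ is the largest Hamming distance between two configurations that maximize $\Phi_x$ for the same $x$.

\begin{theorem}[Smoothing]\label{thm:smooth}
Let $\Phi$ be a $W$-pairwise family with at most $k$ parameters on a graph with cut bound $\kappa$. Suppose that $\delta>0$ and $m_0\ge16k$ satisfy
$$
24kW\sum_{j\ge1}\frac{\kappa(2^jkm_0)}{2^jm_0}\le\delta .
$$
Then there is a field $h$ of size $\delta$ such that $\Phi+h$ has spread at most $m_0$.
\end{theorem}

We prove Theorem~\ref{thm:smooth} in Section~\ref{sec:smooth}. It implies that every population that leaves a node empty is close to a stable one.

\begin{lemma}\label{lem:target}
Under the assumptions of Theorem~\ref{thm:main}, let $s=(s_i)_{i\in A}$ be non-negative with $\sum_i s_i<|U|$. Then there is a stable configuration $\sigma$ such that
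$$
|\pop_i(\sigma)-s_i|\le m_0\ \text{ for all } i\in A,\qquad\text{and}\qquad\Big|\sum_{i\in A}\pop_i(\sigma)-\sum_{i\in A}s_i\Big|\le m_0 .
$$
\end{lemma}

\begin{proof}
The family $\Psi$ is $(\Delta+1)$-pairwise on $G[U]$. Indeed, its edge terms lie in $[-1,\Delta]$, and edges to stubborn agents contribute node terms. By \eqref{eq:m0} and Theorem~\ref{thm:smooth}, there is a field $h$ of size $\delta$ such that $\Psi+h$ has spread at most $m_0$. Let $M(x)$ be the set of maximizers of $(\Psi+h)_x$, and let $P(x)$ be the convex hull of $\{\pop(\sigma):\sigma\in M(x)\}$. There are finitely many configurations, so by continuity $M(x')\subseteq M(x)$ for all $x'$ sufficiently close to $x$. Thus $P$ has a closed graph.

Let $\pi$ truncate each coordinate to $[0,1]$. The correspondence
$$
(x,y)\mapsto\{\pi(x+y-s)\}\times P(x)
$$
maps the compact convex set $X\times[0,|U|]^A$ to itself. It has a closed graph and non-empty convex values, so it has a fixed point $(x,y)$ by the theorem of \citet{K41}.

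We claim that $y=s$. If $y_i>s_i$, then $x=\pi(x+y-s)$ forces $x_i=1$. Lemma~\ref{lem:potential} then gives $y_i=0$, a contradiction. Hence $y\le s$. If $y_i<s_i$ for some $i$, then $x_i=0$. In this case no configuration in $M(x)$ has an empty node, so $\sum_j y_j=|U|>\sum_j s_j$, again a contradiction.

Thus $s$ is a convex combination of the populations of the configurations in $M(x)$. Any two of these configurations differ on at most $m_0$ nodes, so each of them satisfies the required inequalities. Each is stable by Lemma~\ref{lem:potential}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r_i=|R\cap T_i|$ and $A=\{i:r_i>m_0\}$. Remove all strategic agents whose type is not in $A$. If $A$ is empty, we are done. Otherwise, apply Lemma~\ref{lem:target} with $s_i=r_i-m_0$. The resulting configuration satisfies $\pop_i(\sigma)\le r_i$ for all $i\in A$, so it is an equilibrium of a game obtained from $I$ by removals only. The number of removed agents is at most
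$$
(k-|A|)m_0+|A|m_0+m_0=(k+1)m_0 .
$$

To obtain the explicit bounds, we use the standard recursive ordering. Given a node set $D$, list a separator of $G[D]$ first, and then list the remaining components one after another, each ordered recursively. An edge leaving a prefix either touches the separator or lies in the single component that the prefix splits. By induction, a $(\gamma,\beta)$-separable graph has cut bound
$$
\kappa(m)=\frac{\Delta\gamma m^\beta}{1-(2/3)^\beta}.
$$
The sum in \eqref{eq:m0} is then $O(\Delta k^\beta m_0^{\beta-1})$, so we may take $m_0=O\big((k^{1+\beta}\Delta^3)^{1/(1-\beta)}\big)$. This gives the third bound, and $\beta=\frac12$ gives the second.

A forest has a node whose deletion leaves components of at most half its size, so the same ordering gives $\kappa(m)=\Delta\log_2(2m)$. The sum in \eqref{eq:m0} equals $\Delta(2+\log_2(2km_0))/m_0$, and we may take $m_0=O(k\Delta^3\log(k\Delta))$.
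\end{proof}

\section{Smoothing a Family of Potentials}\label{sec:smooth}

This section proves Theorem~\ref{thm:smooth}. Suppose that two maximizers differ on $m$ nodes. We can turn one into the other node by node, following an order with small cuts, and lose only about $\kappa(m)$ along the way. A field of size about $\kappa(m)/m$ is then enough to keep the maximizers close to this gradual transition, and this halves the spread. Repeating the argument at every scale costs a convergent sum. The three lemmas below carry out this plan for several parameters at once.

Throughout, $\Phi$ is a $W$-pairwise family with at most $k$ parameters on a graph with cut bound $\kappa$. Let $M(x)$ be the set of maximizers of $\Phi_x$, and let $\gap_x(\sigma)=\max\Phi_x-\Phi_x(\sigma)$.

\begin{lemma}\label{lem:splice}
Let $\sigma$ and $\tau$ agree outside a set $D$, and let $P\subseteq D$ be joined to $D\setminus P$ by at most $\ell$ edges. If $\rho$ equals $\tau$ on $P$ and $\sigma$ elsewhere, then for every $x\in X$,
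$$
\gap_x(\rho)\le\gap_x(\sigma)+\gap_x(\tau)+2W\ell .
$$
\end{lemma}

\begin{proof}
Let $\rho'$ equal $\sigma$ on $P$ and $\tau$ elsewhere. We compare $\Phi_x(\rho)+\Phi_x(\rho')$ with $\Phi_x(\sigma)+\Phi_x(\tau)$ term by term. Every node contributes equally to the two sums, and so does every edge with both or neither of its endpoints in $P$. On an edge from $P$ to a node outside $D$, the configuration $\rho$ agrees with $\tau$ and $\rho'$ agrees with $\sigma$, so such an edge also contributes equally. Each of the at most $\ell$ remaining edges accounts for a difference of at most $2W$. The claim follows because $\gap_x(\rho')\ge0$.
\end{proof}

A \emph{fractional configuration} $p$ assigns to each node $v$ a probability distribution $p_v$ on $Q$. We identify each label with the point mass on it. The next lemma constructs a continuous map that is always almost integral and almost optimal. As is usual for approximations of set-valued maps, we build it over a triangulation, one dimension at a time.

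\begin{lemma}\label{lem:track}
Suppose that $\Phi$ has spread at most $m$, where $m\ge1$. Then there is a continuous map $p$ from $X$ to the fractional configurations with the following property. For every $x\in X$, some configuration $\rho$ differs from $p(x)$ on at most $k$ nodes and satisfies $\gap_x(\rho)\le3kW\kappa(km)$.
\end{lemma}

\begin{proof}
Each of the finitely many functions $x\mapsto\gap_x(\sigma)$ is continuous. Hence every $z\in X$ has a relatively open neighborhood $O_z$ such that, for all $x\in O_z$,
$$
M(x)\subseteq M(z)\qquad\text{and}\qquad\gap_x(\sigma)\le\tfrac12\ \text{ for all }\sigma\in M(z).
$$
By the Lebesgue number lemma, $X$ has a finite triangulation in which every closed simplex lies in some $O_z$. For each vertex $y$ of the triangulation, fix a configuration in $M(y)$.

Let $F$ be a simplex of any dimension. We call the configurations fixed at its vertices its \emph{corners}. Let $D_F$ be the set of nodes on which the corners do not all agree, and let $F^*$ be the union of the simplices that contain $F$. If one of these simplices lies in $O_z$, then all corners of $F$ belong to $M(z)$. Since there are at most $k+1$ corners, it follows that
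\begin{equation}\label{eq:corners}
|D_F|\le km,\qquad\text{and}\qquad\gap_{x'}(\tau)\le\tfrac12\ \text{ for every corner $\tau$ of $F$ and every } x'\in F^*.
\end{equation}
Note also that if $F'$ is a face of $F$, then $D_{F'}\subseteq D_F$ and $F^*\subseteq(F')^*$.

We define $p$ by induction on the dimension. For every $j$-dimensional simplex $F$ and every $x\in F$, we ensure that there is a configuration $\rho$ such that
\begin{enumerate}
\item[(a)] outside $D_F$, both $p(x)$ and $\rho$ agree with the corners of $F$;
\item[(b)] $p(x)$ and $\rho$ differ on at most $j$ nodes;
\item[(c)] $\gap_{x'}(\rho)\le\frac{j+1}{2}+2jW\kappa(km)$ for all $x'\in F^*$.
\end{enumerate}
At a vertex, we take both $p$ and $\rho$ to be the configuration fixed there.

Now let $j\ge1$, and suppose that $p$ has been defined on the boundary $\partial F$. Choose a corner $\tau$ of $F$. Order $D_F$ as $v_1,\dots,v_L$ so that each prefix is joined to the rest of $D_F$ by at most $\kappa(km)$ edges. Let $o$ be the barycenter of $F$, and write each point of $F$ as $x=(1-t)y+to$ with $y\in\partial F$ and $t\in[0,1]$. For $\ell\in[L]$, let $t_\ell$ be the number $Lt-\ell+1$ truncated to $[0,1]$, and set
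$$
p(x)_{v_\ell}=(1-t_\ell)\,p(y)_{v_\ell}+t_\ell\,\tau_{v_\ell}.
$$
For $v\notin D_F$, set $p(x)_v=\tau_v$; this equals $p(y)_v$ by (a). In words, as $x$ travels from $y$ to $o$, the nodes of $D_F$ switch to $\tau$ one at a time. The formula is continuous in $(y,t)$. It gives $p(y)$ at $t=0$, and it gives $\tau$ at $t=1$ regardless of $y$. It therefore defines a continuous extension of $p$ to $F$.

To verify (a)--(c), take a facet $F'$ of $F$ that contains $y$, and let $\sigma$ be the configuration provided by the induction hypothesis for $F'$ and $y$. The set $P=\{v_\ell:t_\ell=1\}$ is a prefix of $D_F$. Let $\rho$ equal $\tau$ on $P$ and $\sigma$ elsewhere. Since $\sigma$ and $\tau$ agree outside $D_F$, property (a) holds. At most one $t_\ell$ lies strictly between $0$ and $1$. Apart from that node, $p(x)$ and $\rho$ can differ only where $p(y)$ and $\sigma$ do, which gives (b). Property (c) follows from Lemma~\ref{lem:splice}, using (c) for $\sigma$ and \eqref{eq:corners} for $\tau$.

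This completes the induction. The lemma follows, since $j\le k$ and $\frac{k+1}{2}\le k\le kW\kappa(km)$.
\end{proof}

\begin{lemma}\label{lem:halve}
Suppose that $\Phi$ has spread at most $m$, where $m\ge16k$. Then there is a field $h$ of size $24kW\kappa(km)/m$ such that $\Phi+h$ has spread at most $m/2$.
\end{lemma}

\begin{proof}
Let $b=3kW\kappa(km)$ and $\varepsilon=8b/m$. With $p$ as in Lemma~\ref{lem:track}, define $h(x,v,q)=\varepsilon\,p(x)_v(q)$. Fix $x$, and let $\rho$ be the configuration that the lemma provides. Let $\tau$ maximize $(\Phi+h)_x$, and suppose that $\tau$ and $\rho$ differ on $d$ nodes.

On at least $d-k$ of these nodes, $p(x)$ agrees with $\rho$, so passing from $\rho$ to $\tau$ loses $\varepsilon$ in the field. On each of the at most $k$ others, it gains at most $\varepsilon$. Therefore
$$
0\le(\Phi+h)_x(\tau)-(\Phi+h)_x(\rho)\le b-\varepsilon(d-2k),
$$
and so $d\le m/8+2k\le m/4$. All maximizers lie within distance $m/4$ of $\rho$, and hence within distance $m/2$ of each other.
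\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Choose $J\ge1$ with $2^Jm_0\ge|U|$, so that $\Phi$ has spread at most $2^Jm_0$. Apply Lemma~\ref{lem:halve} with $m=2^Jm_0,2^{J-1}m_0,\dots,2m_0$ in turn, each time to the family produced by the previous step. Fields do not change edge terms, so all these families are $W$-pairwise. The last one has spread at most $m_0$, and by assumption the sizes of the added fields sum to at most $\delta$.
\end{proof}

\section{Variants and Extensions}\label{sec:ext}

\subsection{Keeping all the agents}

If nobody may be removed, the instability can still be confined to a few nodes. Take an equilibrium after $\rem(I)$ removals, and put the removed agents on arbitrary empty nodes. These nodes and their neighbors form a set of size at most $(\Delta+1)\rem(I)$. All other nodes have unchanged neighborhoods, so every improving jump starts or ends in this set. For a single strategic type, which is already an NP-hard case on general topologies \citep{EGISV19}, we can say more.

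\begin{theorem}
Under the assumptions of Theorem~\ref{thm:main}, suppose that all strategic agents have the same type. Then $I$ has an assignment in which at most $2\Delta m_0$ agents have an improving jump. Making these agents stubborn at their assigned nodes yields a game with an equilibrium.
\end{theorem}

\begin{proof}
There is a stable configuration with between $|R|$ and $|R|+2m_0$ strategic agents. If $|R|+m_0<|U|$, this follows from Lemma~\ref{lem:target} with target $|R|+m_0$; otherwise, we fill all free nodes. Repeatedly delete a strategic agent of currently minimum utility until $|R|$ remain, and let $Z$ be the set of vacated nodes. No value increases during this process.

Consider a remaining strategic agent with no neighbor in $Z$. Her utility $u$ never changed. Every initially empty node had value at most $u$ by stability, and every node of $Z$ had value at most $u$ when it was vacated. So she has no improving jump. At most $\Delta|Z|\le2\Delta m_0$ agents have a neighbor in $Z$.
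\end{proof}

\subsection{Other preferences}

An equilibrium remains one if each agent applies a non-decreasing function to her utility. Thus Theorem~\ref{thm:main} also covers the tolerance thresholds of \citet{CLM18}, without location preferences, even when the thresholds vary across agents. It extends to the \emph{enemy aversion} model of \citet{EGISV19} as well, in which the utility is $\frac{f+1}{f+e+1}$.

\begin{theorem}
Theorem~\ref{thm:main} holds under enemy aversion, with $\Delta$ replaced by $\Delta+1$ on the right side of \eqref{eq:m0}.
\end{theorem}

\begin{proof}
Define values by the new utility. Take $\delta=\frac1{3(\Delta+1)}$, $a(t)=(1-t)(\Delta+1)$ and $c(t)=2\delta-a(t)$, so that $\Psi$ is $(\Delta+2)$-pairwise. Inequalities \eqref{eq:occ} and \eqref{eq:vac} become
$$
a(f+1)-e\ge\delta\qquad\text{and}\qquad a(f'+1)-e'\le3\delta .
$$
The first is impossible when $x_i=1$, and the second when $x_i=0$. Together they give $e(f'+1)-e'(f+1)<3\delta(f+1)\le1$, and stability follows by integrality. So Lemma~\ref{lem:potential} holds, and the rest of the proof is unchanged.
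\end{proof}

In contrast, no bound in terms of $\Delta$ alone holds for \emph{social Schelling games}, in which an arbitrary friendship graph replaces the types. These games include $k$-typed games for every $k$. For $\Delta=3$, the games of Lemma~\ref{lem:kdelta} require a third of the strategic agents to be removed.

\subsection{Friendly partitions}

A two-coloring of a graph is \emph{friendly} if every node shares its color with at least half of its neighbors. In Schelling's terms, it is a fully occupied city in which everyone is happy at threshold $\frac12$; see \citet{ACKK23} for background on such colorings. The smoothing theorem lets us nearly prescribe the sizes of the color classes.

\begin{theorem}
Let $G=(V,E)$ be a planar graph of maximum degree $\Delta\ge1$, and let $0\le s\le|V|$. Then $G$ has a friendly coloring in which the number of red nodes is within $O(\Delta^2)$ of $s$.
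\end{theorem}

\begin{proof}
For $x\in[0,1]$, let $\Phi_x$ be $x-\frac12$ times the number of red nodes, minus the number of edges with differently colored endpoints. Apply Theorem~\ref{thm:smooth} with $k=W=1$, $\delta=\frac14$ and $m_0=O(\Delta^2)$. Recoloring one node changes the node terms of $\Phi+h$ by at most $\frac34$, so every maximizer is friendly. The unique maximizer is all blue at $x=0$ and all red at $x=1$.

Consider the set of $x$ at which some maximizer has at most $s$ red nodes, and the set at which some maximizer has at least $s$. These sets are closed and non-empty, and they cover $[0,1]$, so they intersect. At a common point, every maximizer has a number of red nodes within $m_0$ of $s$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For a fixed number of types and a planar topology of bounded degree, the departure of a constant number of agents always restores an exact equilibrium. Both the number of types and the degree must enter the bound, already on trees.

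Three questions remain open. First, our proof relies on separators, and we do not know whether the removal number is bounded in terms of $k$ and $\Delta$ on all graphs. Second, the exponents are probably not optimal: on trees, the worst case lies between $\Omega(k\Delta)$ and $O(k^2\Delta^3\log(k\Delta))$. Third, our argument does not give an efficient algorithm. On trees with fixed $k$, an optimal set of removals can be found in polynomial time by running the dynamic program of \citet{EGISV19} on every smaller population. We do not know whether the bound of Theorem~\ref{thm:main} can be attained in polynomial time on planar graphs.

\end{document}
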